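\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Perp}{\perp\!\!\!\perp}
\newcommand{\Mind}{M_{X\Perp Y}}
\newcommand{\Mfw}{M_{X\to Y}}
\newcommand{\Mbw}{M_{X\gets Y}}
\newcommand{\Mcf}{M_{X\gets C\to Y}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\HIS}{\mathsf{HIS}}
\newcommand{\CLOUD}{\textsf{CLOUD}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{A Short Proof of the Consistency of \CLOUD\\ in Discrete, Mixed, and Continuous Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two observed variables may be independent, one may cause the other, or they may share an unobserved cause. The method \CLOUD\ of Kobayashi, Miyaguchi and Matsushima chooses among these explanations by Normalized Maximum Likelihood (NML) codelength, and its main theoretical guarantee is consistency. We give a short, self-contained proof of this guarantee for all data types. One elementary inequality reduces every comparison of codelengths to a single Pearson statistic, and Markov's inequality finishes the argument. No likelihood expansion, probabilistic limit theorem, or entropy is needed. The proof holds for every data distribution and bounds the error probability. We also settle the distributions that belong to several causal models, for which the original definition of the true model is ambiguous.
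\end{abstract}

\section{Introduction}\label{sec1}

Causal conclusions drawn from observational data can be wrong when a common cause has not been measured. A method that admits such a cause must weigh it against direct causation and against independence. A basic requirement is that it choose correctly once it has enough data.

Starting from Reichenbach's common cause principle, \citet{kmm24} distinguish four relationships between variables $X$ and $Y$: independence, the two directions of causation, and confounding. They call the choice among them the \emph{Reichenbach problem}. Their method \CLOUD, introduced for discrete data by \citet{kmm22}, represents direct causation by additive noise models and confounding by the set of all joint distributions. It returns the model of shortest codelength. Their main result \citep[Theorems 1 and 2]{kmm24} says that this is the true model with probability tending to one.

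In this paper we prove that result by a simpler route. All the models consist of histograms on one finest grid. Let $q$ be the true histogram and $T_n$ the Pearson statistic of the cell counts. We show that every histogram $p$ satisfies
\[
\log\frac{p(z^n)}{q(z^n)}\le 2T_n-\frac n2\,h^2(p,q),
\]
where $h$ is the Hellinger distance. Chance can therefore save at most $2T_n$ in codelength, and $T_n$ has bounded mean. A model that misses $q$ pays an amount of order $n$, and a model with superfluous parameters pays an amount of order $\log n$. On one event of high probability, they all lose.

Section~\ref{sec2} defines the models and the algorithm, and Section~\ref{sec3} discusses earlier arguments. Section~\ref{sec4} proves the inequality and compares the codelengths, and Section~\ref{sec5} deduces the two theorems. Section~\ref{sec6}, on which the proof does not depend, treats overlapping models. Section~\ref{sec7} concludes.

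\section{Preliminaries}\label{sec2}

We recall the setting of \citet{kmm24} in a notation common to all data types. The data $z^n=((x_i,y_i))_{i\le n}$ are i.i.d., we write $p(z^n)=\prod_i p(x_i,y_i)$, and logarithms are natural.

\subsection{The NML Codelength}

The NML codelength of a family of distributions is the negative logarithm of the maximized likelihood, plus the logarithm of the sum of the maximized likelihoods of all possible data \citep{shtarkov87}. For the family of all distributions on $r$ symbols, this sum is
\[
\Ccal(r,n)=\sum_{n_1+\dots+n_r=n}\frac{n!}{n_1!\cdots n_r!}\prod_{k=1}^r\Big(\frac{n_k}{n}\Big)^{n_k},\qquad 0^0=1.
\]

\subsection{Model}

A \emph{grid} $m=(m_X,m_Y)$ divides $[0,1)^2$ into equal half-open cells indexed by $(k,k')\in\ZZ/m_X\ZZ\times\ZZ/m_Y\ZZ$. We identify a probability table $(\theta_{k,k'})$ with the density equal to $m_Xm_Y\theta_{k,k'}$ on cell $(k,k')$, and write $\HIS^m$ for the set of these densities. If $X$ is discrete with $m_X$ values, we place its value $k$ at $k/m_X$ and allow only grids with this $m_X$. A discrete $Y$ is treated likewise.

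Each grid carries the following labelled subsets of $\HIS^m$, which we call \emph{candidates}. Here $\alpha$ and $\beta$ range over all probability vectors, so every candidate is compact.
\begin{center}
\begin{tabular}{lll}
\toprule
Label & Tables $\theta_{k,k'}$ & Number of parameters $d$\\
\midrule
$\Mind$ & $\alpha_k\,\beta_{k'}$ & $m_X+m_Y-2$\\
$\Mfw$ (one for each non-constant $f$) & $\alpha_k\,\beta_{k'-f(k)}$ & $m_X+m_Y-2$\\
$\Mbw$ (one for each non-constant $g$) & $\alpha_{k-g(k')}\,\beta_{k'}$ & $m_X+m_Y-2$\\
$\Mcf$ & all tables & $m_Xm_Y-1$\\
\bottomrule
\end{tabular}
\end{center}
A \emph{model} is the union, over all allowed grids, of the candidates with its label. We call the first three models and their candidates \emph{restricted}, and the last \emph{confounded}. If $m_X=1$ or $m_Y=1$, there are no non-constant functions and the first and last rows coincide; we count this single candidate as independent. Thus a confounded candidate always has more parameters than the restricted candidates on its grid, the excess being $(m_X-1)(m_Y-1)\ge1$.

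\subsection{Algorithm}

The codelength of a candidate $A$ on the grid $m$ is
\begin{equation}\label{eq:L}
\Lcal(z^n;A)=-\log\max_{p\in A}p(z^n)+c_n(A),
\end{equation}
with the penalty
\[
c_n(A)=\lambda(A)+\begin{cases}
\log\Ccal(m_X,n)+\log\Ccal(m_Y,n)&\text{if $A$ is restricted,}\\
\log\Ccal(m_Xm_Y,n)&\text{if $A$ is confounded.}
\end{cases}
\]
The constant $\lambda(A)$ does not depend on $n$ or on the data. It is the codelength of the integers $m_X,m_Y$, plus $\log(m_Y^{m_X-1}-1)$ for the label $\Mfw$ or $\log(m_X^{m_Y-1}-1)$ for the label $\Mbw$.

Given a finite set $\Pcal$ of grids, \CLOUD\ minimizes \eqref{eq:L} over the candidates on these grids and outputs the label $\hat M_n$ of a minimizer. Up to a term common to all candidates, \eqref{eq:L} is the objective of Algorithms 1--3 of \citet{kmm24}; their term $-n\log(m_Xm_Y)$ is absorbed in the density. Exact minimization over $f$ and $g$ is the proviso, in both of their theorems, that maximum likelihood estimation of these functions succeeds.

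As in their Theorem~2, we assume that some $\bar m\in\Pcal$ satisfies
\begin{equation}\label{eq:finest}
\HIS^m\subset\HIS^{\bar m}\quad\text{for all }m\in\Pcal.
\end{equation}
For discrete data there is only one grid, so this is automatic.

\subsection{The True Model}

Let $q\in\HIS^{\bar m}$ be the density that gives each cell of $\bar m$ its true probability. It corresponds to $P^*$ in the discrete case of \citet{kmm24} and to $p^*_{\bar m_X,\bar m_Y}$ in the continuous case. We define
\[
\Mcal^*(q)=\begin{cases}
\{\text{restricted models containing }q\}&\text{if there is such a model,}\\
\{\Mcf\}&\text{otherwise.}
\end{cases}
\]
This is the set of values that their case-by-case definition assigns to the true model $M^*$. Whenever that definition is unambiguous, $\Mcal^*(q)=\{M^*\}$, and the statement $\Pr(\hat M_n\in\Mcal^*(q))\to1$ is exactly theirs.

\section{Existing Work}\label{sec3}

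Two approaches to the consistency of penalized likelihood are relevant here. One expands the likelihood, and the other bounds it.

\subsection{Asymptotic Expansions}

Classical consistency results for criteria of BIC type expand the maximized log-likelihood under regularity conditions \citep{haughton88,nishii88}. The proof of \citet{kmm24}, the only one we know of both theorems, follows this approach. For discrete data it distinguishes three cases according to the true model. It excludes models that are too large by a quoted likelihood expansion and the growth of the NML penalty. It excludes models that miss the truth by the law of large numbers and Gibbs' inequality. For continuous data it makes a second expansion, around the differential entropy, and then decomposes the Kullback--Leibler divergence.

Two further points are needed to complete that argument. It treats the three restricted models as disjoint, although cyclic additive noise models can overlap \citep{peters11,suzuki14}. It also charges each model the penalty of the finest grid, although a coarser grid may be selected. We deal with these points in Sections~\ref{sec6} and~\ref{sec5.2}, respectively.

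\subsection{Likelihood Ratio Inequalities}

For irregular models it is standard to bound the log-likelihood ratio by an empirical process minus a multiple of the squared Hellinger distance \citep{vdg00}. \citet{gassiat02} and \citet{gvh13} use likelihood ratio inequalities of this general kind to estimate the order of nested models. Their main work lies in controlling the empirical process under bracketing entropy conditions.

Our Proposition~\ref{prop:ineq} is a finite-alphabet form of this known device. Our observation is that for \CLOUD\ one Pearson statistic controls the empirical process for all models and grids, so that only the variance of a binomial count is needed. Proposition~\ref{prop:pen} is a weak form of well-known asymptotics \citep{rissanen96,szpankowski98,xb00}. The convolution formula in its proof is also familiar from that literature.

\section{Proposed Method of Proof}\label{sec4}

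We first bound the likelihood term of \eqref{eq:L}, and then add the penalty.

\subsection{Likelihood}

Number the cells of $\bar m$ by $j=1,\dots,K$, where $K=\bar m_X\bar m_Y$. Let $N_j$ be the number of observations in cell $j$. Let $Q_j$ and $P_j$ be its probabilities under $q$ and under $p\in\HIS^{\bar m}$, and put $S=\{j:Q_j>0\}$. Define
\[
T_n=\sum_{j\in S}\frac{(N_j-nQ_j)^2}{nQ_j},\qquad
h^2(p,q)=\sum_{j=1}^K\big(\sqrt{P_j}-\sqrt{Q_j}\big)^2 .
\]
Since $N_j$ is binomial, $\mathbb{E}\,T_n=\sum_{j\in S}(1-Q_j)\le K-1$.

\begin{prop}[Likelihood inequality]\label{prop:ineq}
Almost surely, every $p\in\HIS^{\bar m}$ satisfies
\[
\log\frac{p(z^n)}{q(z^n)}\le 2T_n-\frac n2\,h^2(p,q).
\]
\end{prop}

\begin{proof}
Almost surely, $N_j=0$ for $j\notin S$. Put $u_j=\sqrt{P_j}-\sqrt{Q_j}$. Summing $P_j-Q_j=2\sqrt{Q_j}\,u_j+u_j^2$ over $j$ gives $2\sum_j\sqrt{Q_j}\,u_j=-h^2(p,q)$. Hence, by $\log t\le2(\sqrt t-1)$,
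\[
\log\frac{p(z^n)}{q(z^n)}=\sum_{j\in S}N_j\log\frac{P_j}{Q_j}
\le2\sum_{j\in S}\frac{N_ju_j}{\sqrt{Q_j}}
=\sum_{j\in S}2\,\frac{N_j-nQ_j}{\sqrt{nQ_j}}\cdot\sqrt n\,u_j-n\,h^2(p,q).
\]
Now apply $2ab\le2a^2+b^2/2$ to each term of the last sum.
\end{proof}

\subsection{Codelength}

The next estimate follows from Stirling's formula. Its short proof is in Appendix~\ref{appA}.

\begin{prop}[Parametric complexity]\label{prop:pen}
For each fixed $r\ge1$, we have $\log\Ccal(r,n)=\frac{r-1}{2}\log n+O(1)$. Consequently $c_n(A)=\frac{d(A)}{2}\log n+O(1)$ for every candidate $A$.
\end{prop}

Consider the candidates on grids in $\Pcal$ that contain $q$; the set $\HIS^{\bar m}$ is one of them. Let $\Sigma$ consist of those among them with the fewest parameters.

\begin{prop}[The selected candidate]\label{prop:sel}
For all sufficiently large $n$, with probability at least $1-5(K-1)/\log n$, every minimizer of \eqref{eq:L} belongs to $\Sigma$.
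\end{prop}

\begin{proof}
Fix $B\in\Sigma$. Let $A\notin\Sigma$ be one of the finitely many competing candidates, and put $\delta=\min_{p\in A}h^2(p,q)$. Since $q\in B$, we have $\Lcal(z^n;B)\le-\log q(z^n)+c_n(B)$. Since $A\subset\HIS^{\bar m}$, Propositions~\ref{prop:ineq} and~\ref{prop:pen} give
\begin{equation}\label{eq:main}
\Lcal(z^n;A)-\Lcal(z^n;B)\ \ge\ \frac{\delta}{2}\,n+\frac{d(A)-d(B)}{2}\log n-2T_n-O(1),
\end{equation}
where the $O(1)$ term is not random. If $q\notin A$, then $\delta>0$ by compactness. If $q\in A$, then $d(A)\ge d(B)+1$. Either way, the first two terms on the right add up to at least $\frac12\log n$ for large $n$. So for large $n$, on the event $T_n\le\frac15\log n$, the difference \eqref{eq:main} is positive for all $A\notin\Sigma$. By Markov's inequality, this event fails with probability at most $5(K-1)/\log n$.
\end{proof}

\section{Proof of the Statistical Consistency}\label{sec5}

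It remains only to check that every candidate in $\Sigma$ has its label in $\Mcal^*(q)$.

\subsection{Discrete Case}

\begin{theorem}\label{thm:disc}
For every distribution on $\ZZ/m_X\ZZ\times\ZZ/m_Y\ZZ$, we have $\Pr(\hat M_n\in\Mcal^*(q))\to1$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $A\in\Sigma$. If $A$ is restricted, its model contains $q$. If $A$ is confounded, then no restricted candidate contains $q$, because such a candidate would have fewer parameters. In both cases the label of $A$ is in $\Mcal^*(q)$, and Proposition~\ref{prop:sel} applies.
\end{proof}

\subsection{Continuous and Mixed Cases}\label{sec5.2}

\begin{theorem}\label{thm:cont}
Let $\Pcal$ be a finite set of grids satisfying \eqref{eq:finest}. For every distribution of continuous or mixed data, we have $\Pr(\hat M_n\in\Mcal^*(q))\to1$ as $n\to\infty$.
\end{theorem}

\begin{proof}
The previous proof applies, with one addition. If $A\in\Sigma$ is confounded, on the grid $m$, then $q\in\HIS^m$ and no restricted candidate on $m$ contains $q$. We must exclude the restricted candidates on other grids as well.

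Suppose one of them contains $q$; by symmetry, let its label be $\Mind$ or $\Mfw$. Then the conditional densities $q(\cdot\mid x)$, for $x$ of positive marginal density, are rotations of one another on $\mathbb{R}/\ZZ$. Since $q\in\HIS^m$, they jump only at multiples of $1/m_Y$. If they have no jumps, they are all equal. Otherwise the rotations carry jumps to jumps, so they are rotations by multiples of $1/m_Y$. In both cases the table of $q$ on $m$ has the form $\alpha_k\beta_{k'-f(k)}$, with $f$ possibly constant. Thus a restricted candidate on $m$ contains $q$, a contradiction.
\end{proof}

In both theorems the error probability is at most $5(K-1)/\log n$ for large $n$. Cells may have probability zero, and the data need not have finite differential entropy, or even a density.

\section{Overlapping Models}\label{sec6}

When $q$ lies in several restricted models, our theorems say that \CLOUD\ selects one of them. One might hope to name a single true model by a convention, such as taking the first case that applies. In general, no convention makes the resulting statement true.

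\begin{example}[Two fair coins]\label{ex:coins}
Let $X$ and $Y$ be independent uniform bits. The bits $X$, $Y$ and $X+Y \bmod 2$ are pairwise independent, so $q$ lies in all three restricted models. Each of these models encodes two of the three bits separately. Their penalties are equal, because $\log(2^1-1)=0$. The best of them therefore omits the bit of largest empirical entropy, which is the bit whose frequency is closest to $1/2$. By the central limit theorem, the three standardized frequencies converge jointly to independent standard normal variables. Together with Theorem~\ref{thm:disc}, this shows that each restricted model is selected with probability tending to $1/3$. The uniform density with $\Pcal=\{(2,2)\}$ behaves in the same way.
\end{example}

The next result determines exactly when one model prevails. Its proof is in Appendix~\ref{appB}.

\begin{prop}[Selection on an overlap]\label{prop:overlap}
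Let $q$ lie in a restricted model. A model $M$ attains the minimum codelength with probability tending to one if and only if, for every $A\in\Sigma$, some $B\in\Sigma$ with label $M$ satisfies $\Lcal(z^n;B)\le\Lcal(z^n;A)$ almost surely for every $n$.
\end{prop}

So under any convention for $M^*$, every valid instance of the original statement comes from Proposition~\ref{prop:sel} and an exact inequality between codelengths.

\begin{example}[Independence with empty bins]
Let $q$ be a product density, and suppose that neither marginal is invariant under a nontrivial rotation. If a bin of $X$ has probability zero, then $q$ can also lie in $\Mfw$, since $f$ is arbitrary on that bin. However, if a candidate with function $f$ contains $q$, then $f$ must be constant on the bins of positive probability. Almost surely, this candidate has the same maximized likelihood as the independent candidate on its grid, and its penalty is no smaller. The same holds for $\Mbw$. Hence $\Mind$ attains the minimum with probability tending to one.
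\end{example}

\section{Conclusion}\label{sec7}

We proved the consistency of \CLOUD\ for discrete, mixed, and continuous data from the single comparison \eqref{eq:main}. Its only probabilistic ingredients are the variance of a binomial count and Markov's inequality. We also determined when one model prevails among several that contain the truth.

Like the original theorems, ours concern a fixed finite set of grids and exact optimization of $f$ and $g$. Grids that become finer with the sample size are a natural subject for further work.

\appendix

\section{Proof of Proposition~\ref{prop:pen}}\label{appA}

Write $\asymp$ for equality up to positive factors bounded above and below in terms of $r$. Put $w(s)=s^se^{-s}/s!$ for integers $s\ge0$. Stirling's formula gives $w(s)\asymp(s+1)^{-1/2}$, and by definition
\[
\Ccal(r,n)=\sum_{n_1+\dots+n_r=n}\frac{w(n_1)\cdots w(n_r)}{w(n)}.
\]
By symmetry, keeping only the terms in which $n_r$ is largest changes the sum by a factor of at most $r$. In these terms $n/r\le n_r\le n$, so $w(n_r)\asymp w(n)$. The indices $(n_1,\dots,n_{r-1})$ range over a set that contains the integer points of $[0,n/r]^{r-1}$ and lies in $[0,n]^{r-1}$. Since $\sum_{0\le s\le t}w(s)\asymp\sqrt{t+1}$, the sum of $w(n_1)\cdots w(n_{r-1})$ over either cube is $\asymp n^{(r-1)/2}$. Hence $\Ccal(r,n)\asymp n^{(r-1)/2}$. \qed

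\section{Proof of Proposition~\ref{prop:overlap}}\label{appB}

Sufficiency follows at once from Proposition~\ref{prop:sel}. We prove necessity, which is not used in Theorems~\ref{thm:disc} and~\ref{thm:cont}. By the proofs of those theorems, all candidates in $\Sigma$ are restricted.

\paragraph{Expansion.}
Let $H$ be the space of real functions on $S$ with $Q$-mean zero, with the inner product of $L^2(Q)$. By the central limit theorem, $G_n(j)=\sqrt n\,(N_j/(nQ_j)-1)$ converges in law to a standard Gaussian vector in $H$.

A candidate $A\in\Sigma$ consists of the tables under which two coordinates $U,V$ are independent, where $(U,V)$ is $(k,k')$, $(k,k'-f(k))$ or $(k-g(k'),k')$. Let $W_A\subset H$ be the sum of the spaces of centered functions of $U$ and of $V$. These two spaces are orthogonal because $q\in A$. Let $\Pi_A$ be the orthogonal projection onto $W_A$. The likelihood over $A$ is maximized by the product of the empirical distributions $\hat P_U$ and $\hat P_V$, so
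\begin{equation}\label{eq:exp}
\log\max_{p\in A}\frac{p(z^n)}{q(z^n)}
=n\,\mathrm{KL}(\hat P_U\|Q_U)+n\,\mathrm{KL}(\hat P_V\|Q_V)
=\tfrac12\|\Pi_AG_n\|^2+o_P(1).
\end{equation}
The second equality is Taylor's formula, combined with $\mathbb{E}_Q[G_n\mid U]=\sqrt n\,(\hat P_U/Q_U-1)$ and the same identity for $V$.

\paragraph{Nested spaces.}
Suppose $A,B\in\Sigma$ lie on grids $m,m'$ and $W_A\subset W_B$. Choose $y$ such that $J=\{x:q(x,y)>0\}$ has length $\ell>0$. The set $J$ is a union of bins of either grid. On $J\times\{y\}$, an injective centered function of the coordinate $U$ of $A$ takes $\ell m_X$ values, while a function in $W_B$ takes at most $\ell m_X'$. Hence $m_X\le m_X'$, and likewise $m_Y\le m_Y'$. Since $d(A)=d(B)$, the grids coincide, and so $c_n(B)-c_n(A)=\lambda(B)-\lambda(A)$.

Moreover, the maximizer over $A$ almost surely vanishes wherever $q$ does. It is therefore a limit of densities proportional to $qe^{\phi}$ with $\phi\in W_A$, and these densities lie in $B$. Consequently, if $W_A\subset W_B$ and $\lambda(B)\le\lambda(A)$, then $\Lcal(z^n;B)\le\Lcal(z^n;A)$ almost surely for every $n$.

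\paragraph{Necessity.}
Suppose that the condition of the proposition fails for $A\in\Sigma$. By the preceding step, each $B\in\Sigma$ with label $M$ is of one of two kinds:
\begin{enumerate}
\item[(i)] $W_A\not\subset W_B$;
\item[(ii)] $W_A\subset W_B$, and $c_n(B)-c_n(A)$ is a positive constant.
\end{enumerate}
A real vector space is not a finite union of proper subspaces, so some $G\in W_A$ lies outside every $W_B$ of kind (i). By \eqref{eq:exp}, $\Lcal(z^n;B)-\Lcal(z^n;A)=D_{B,n}(G_n)+o_P(1)$, where
\[
D_{B,n}(v)=\tfrac12\big(\|\Pi_Av\|^2-\|\Pi_Bv\|^2\big)+c_n(B)-c_n(A).
\]
At $v=tG$ the first term is $\frac12t^2\operatorname{dist}(G,W_B)^2$. The penalty difference is bounded, by Proposition~\ref{prop:pen}. Thus, for a large fixed $t$, the functions $D_{B,n}$ of both kinds exceed a positive constant on a neighborhood of $tG$, uniformly in $n$. This neighborhood has positive Gaussian measure.

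For large $n$, then, $A$ is strictly shorter than every candidate in $\Sigma$ with label $M$, with probability bounded away from zero. By Proposition~\ref{prop:sel}, a candidate outside $\Sigma$ attains the minimum with probability tending to zero. Hence the probability that $M$ attains the minimum does not tend to one. \qed

\end{document}
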